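# A doubly logarithmic reduction of linearly constrained convex programming to ellipsoid- and equality-constrained problems

Claude

*Autonomous unpublished manuscript*

We study how many subproblems without the constraints $x\ge 0$ are needed to minimize an arbitrary convex function to accuracy $2^{-L}$ over a polytope with $n$ nonnegative variables. The polytope lies in the unit simplex and contains a point whose coordinates are at least $2^{-L}$ and whose objective gap is at most one. Subproblems are solved exactly. No smoothness, strong convexity or nondegeneracy is assumed.

We show that $O(n^2\log(nL))$ minimizations over inscribed ellipsoids suffice, although our rule for choosing these ellipsoids does not run in polynomial time. For $L\ge(4n)^5$, every deterministic method confined to inscribed ellipsoids needs $\Omega(n^2\log L/\log n)$ of them. We then allow equality-constrained subproblems with a diagonal quadratic term added to the objective. Using the recent polynomial algorithm for max-norm contractions, we obtain a method in which both the number of subproblems and the number of unit-cost arithmetic operations are polynomial in $n$ and $\log L$.

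*Key words:* Convex programming, interior ellipsoid method, projective transformation, oracle complexity, max-norm contraction.

## Introduction

Many algorithms remove linear inequalities from a convex program by solving a sequence of simpler problems. Active-set methods replace them by equations, and interior methods replace them by an ellipsoid or by a quadratic term in the objective. The number of subproblems in the sequence measures the cost of the inequalities, as distinct from the cost of the objective. How large must this number be?

Ye and Tse [19] gave an answer that does not depend on the form of the objective. They extended Karmarkar's algorithm [8] to convex quadratic programming, and their convexity invariance lemma applies to every convex function. When the optimal value is known, it yields accuracy $2^{-L}$ after $O(nL)$ minimizations over inscribed ellipsoids. Proximal path-following methods, such as that of Tran-Dinh, Kyrillidis and Cevher [17], need $O(\sqrt n\,L)$ subproblems for general convex objectives. Carmon et al. [2] studied the related problem of minimization with an oracle for Euclidean balls.

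All these bounds are at least linear in the number $L$ of digits. Faster convergence is known near the solution under regularity conditions, such as strict complementarity (Ye and Anstreicher [18]) or an error bound (Rockafellar [15]).

For linear objectives, the dependence on $L$ was recently removed by OpenAI [13]; see also Li, Tang and Fang [11]. That algorithm combines a search over diagonal scalings with a calibration of the subdeterminants of the data. A general convex function has no such subdeterminants. Nor does the combinatorial structure of active sets suffice by itself, since finding the sink of an acyclic unique sink orientation takes superpolynomial time [6].

In this paper we show that, for every convex objective, the dependence on $L$ can be reduced to a dependence on $\log L$. Section 1 states the assumptions and the two kinds of subproblem. Section 2 gives an interior ellipsoid method that uses $O(n^2\log(nL))$ subproblems. Section 3 shows that, at high accuracy, this count is optimal among deterministic interior ellipsoid methods up to a factor $O(\log n)$.

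The method of Section 2 needs exponential time to choose its ellipsoids. In Section 4 we therefore let the subproblems leave the feasible region. We construct a map on diagonal scalings that is nonexpansive in the max norm, up to an additive error $O(\log n)$. In Section 5 we show that any approximate fixed point of this map solves the program. This gives an algorithm that is polynomial in $n$ and $\log L$, and an exact version for strictly convex objectives.

Several ingredients come from earlier work:

- Cutting through a central point goes back to Levin [10]; Basu and Oertel [1] treat centerpoints of general measures.
- Coverings by geometrically growing boxes appear in Eisenbrand, Hähnle and Niemeier [4].
- Section 3 uses a resisting oracle in the manner of Nemirovsky and Yudin [12].
- Section 4 uses shifted barriers (Freund [7]) and the Newton estimate of Kojima, Mizuno and Yoshise [9].
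- Treating logarithmic scalings as the queries of a max-norm search is an idea of [13].

We use the contraction algorithm of [13], as presented by Fearnley [5], as a subroutine. It was preceded by the query bound of Chen, Li and Yannakakis [3] and the quasipolynomial algorithm of Soleymani and Farina [16]. Our contributions are the two bounds for inscribed ellipsoids and the reduction from an arbitrary convex objective to this subroutine.

## 1. Linearly constrained convex programming

We consider the program

$$\text{CP}\qquad \text{minimize } f(x)\quad\text{subject to } x\in X=\{x\in R^n: Ax=b,\ x\ge 0\},$$

where $n\ge2$ and $f:R^n\to R\cup\{+\infty\}$ is closed, convex and finite on $X$. The optimal value is $f^*$, and $e$ is the vector of ones. Products, quotients, powers and logarithms of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the logarithm to base two.

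A positive integer $L$ is given, and we assume:

**A1.** The equation $e^{\mathrm T}x=1$ is among the equations $Ax=b$.

**A2.** There is an $x^0\in X$ with $x^0\ge 2^{-L}e$ and $f(x^0)-f^*\le 1$.

The constant one in these assumptions is a normalization. If $e^{\mathrm T}x\le 2^L$ on $X$ and $f(x^0)-f^*\le 2^L$, then a slack variable and a rescaling give A1 and A2, with $L$ increased by a constant factor. Neither $x^0$ nor $f^*$ needs to be known.

We say that CP is *solved* when we have found $x\in X$ with

$$f(x)-f^*\le 2^{-L}.$$

The first kind of subproblem uses an ellipsoid $E\subset X$, by which we mean any affine image of a closed ball:

$$\text{IE}\qquad\text{minimize } f(x)\quad\text{subject to } x\in E.$$

The second uses vectors $w>0$ and $a$ in $R^n$:

$$\text{EC}\qquad\text{minimize } f(x)+\tfrac12\sum_{i=1}^n w_i(x_i-a_i)^2\quad\text{subject to } Ax=b.$$

This is the Lagrangian form of minimization over an ellipsoid that need not lie in $X$. When $f$ is quadratic, EC is a system of linear equations.

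We count exact solutions of IE or EC. Other work is measured in real arithmetic operations and comparisons at unit cost. This is not a bit count, since the solution itself may need $L$ bits.

Let $F$ equal $f$ on $\{Ax=b\}$ and $+\infty$ elsewhere. We call $(x,s)$ a *pair* if $s\in\partial F(x)$. One solution of EC produces the unique pair with

$$s+wx=wa. \tag{1.1}$$

Any two pairs satisfy $(x-x')^{\mathrm T}(s-s')\ge0$, that is,

$$x^{\mathrm T}s'+x'^{\mathrm T}s\le x^{\mathrm T}s+x'^{\mathrm T}s'. \tag{1.2}$$

If a pair has $x\ge0$ and $s\ge0$, then $x\in X$. For an optimal $x^*$, it also satisfies

$$f(x)-f^*\le s^{\mathrm T}(x-x^*)\le x^{\mathrm T}s. \tag{1.3}$$

## 2. Interior ellipsoid method with centerpoints

For $0<z\in X$, consider Karmarkar's projective transformation and the preimage of a ball:

$$T_z(x)=\frac{n\,(x/z)}{e^{\mathrm T}(x/z)},\qquad E(z)=\{x\in X:\|T_z(x)-e\|\le\tfrac12\}.$$

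The set $E(z)$ is a bounded affine section of a second-order cone whose nonzero points are positive. Hence it is an ellipsoid in $X$.

A minimizer over $E(z)$ determines a cut through $z$. The next lemma shows that this cut retains every better point together with a neighborhood of fixed *relative* size, however far that point is from $z$.

**Lemma 2.1.** *Let $\bar x$ minimize $f$ over $E(z)$, and let $p=T_z(\bar x)-e$. Suppose that $y\in X$ and $f(y)<f(\bar x)$. Then $p^{\mathrm T}(y'/z)>0$ for every $y'$ with $|y'-y|\le y/(4n)$.*

**Proof.** By convexity, every point of the segment $(\bar x,y]$ has value below $f(\bar x)$, and so lies outside $E(z)$. Since $T_z$ maps segments onto segments,

$$\|p+t(T_z(y)-e-p)\|>\tfrac12\quad\text{for }0<t\le1.$$

Letting $t\to0$ gives $\|p\|=\frac12$ and $p^{\mathrm T}(T_z(y)-e-p)\ge0$. Since $p^{\mathrm T}e=0$, we obtain $p^{\mathrm T}T_z(y)\ge\frac14$, or

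$$p^{\mathrm T}(y/z)\ge\frac{e^{\mathrm T}(y/z)}{4n}.$$

As $|p_i|\le\frac12$, replacing $y$ by $y'$ changes the left side by at most $e^{\mathrm T}(y/z)/(8n)$. □

It is therefore enough to cut a finite net. Let $\delta=1/(4n)$, and consider the boxes

$$\prod_{i=1}^n\big[(1+\delta)^{-k_i-1},\,(1+\delta)^{-k_i}\big],\qquad k_i\in\{0,1,\dots,8nL-1\}.$$

They cover $[2^{-2L},1]^n$, because $1+\delta\ge2^\delta$. Let $\mathcal N_0$ contain one point of $X$ from each box that meets $X$. Then $|\mathcal N_0|\le(8nL)^n$.

We use the centerpoint theorem (Rado [14]). For a nonempty finite set $\mathcal N$ in an affine space of dimension at most $n-1$, there is a $z\in\operatorname{conv}\mathcal N$ such that every closed halfspace containing $z$ contains at least $|\mathcal N|/n$ points of $\mathcal N$.

**Algorithm 2.1.** Set $\mathcal N=\mathcal N_0$. While $\mathcal N\neq\emptyset$:

1. Let $z$ be a centerpoint of $\mathcal N$.
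2. Let $\bar x$ minimize $f$ over $E(z)$, and set $p=T_z(\bar x)-e$.
3. Delete from $\mathcal N$ every $y$ with $p^{\mathrm T}(y/z)\le0$.

Return the best $\bar x$ found.

**Theorem 2.1.** *Under A1 and A2, Algorithm 2.1 solves CP with at most $\lceil n^2\ln(8nL)\rceil$ subproblems IE.*

**Proof.** The set $\{y:p^{\mathrm T}(y/z)\le0\}$ contains $z$, since $p^{\mathrm T}e=0$. Each iteration therefore multiplies $|\mathcal N|$ by at most $1-1/n$. This gives the stated count.

Let $x^*$ be optimal, and let $y=(1-2^{-L})x^*+2^{-L}x^0$. Then $y\ge2^{-2L}e$ and $f(y)\le f^*+2^{-L}$. Some $y'\in\mathcal N_0$ lies in the same box as $y$, so $|y'-y|\le\delta y$. In the iteration that deletes $y'$, Lemma 2.1 forces $f(\bar x)\le f(y)$. □

The net has exponential size, so Theorem 2.1 bounds the number of subproblems only.

## 3. A lower bound for interior ellipsoid methods

An *interior ellipsoid method* chooses ellipsoids $E_1,E_2,\ldots\subset X$ adaptively, and finally returns a point of $X$. After choosing $E_t$, it is told the entire restriction of $f$ to $E_t$. It has no other access to $f$, and its other computations are free. The ellipsoids may have any shape and may touch the boundary. This class contains Algorithm 2.1 and both iterations of [19].

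We first show that two coordinates dominate all the others on an inscribed ellipsoid.

**Lemma 3.1.** *Let $y_l$, $l\in S$, be a nonempty finite family of affine functions that are nonnegative on an ellipsoid $E$. There are $i,j\in S$, possibly equal, such that $y_l\le2(y_i+y_j)$ on $E$ for all $l\in S$.*

**Proof.** Parametrize $E$ by the unit ball, and write $y_l=\alpha_l+\beta_l^{\mathrm T}\zeta$ for $\|\zeta\|\le1$. Nonnegativity means that $h_l=(\alpha_l,\beta_l)$ lies in the cone $\Lambda=\{(\alpha,\beta):\alpha\ge\|\beta\|\}$. The form

$$\langle(\alpha,\beta),(\alpha',\beta')\rangle=\alpha\alpha'-\beta^{\mathrm T}\beta'$$

is nonnegative on $\Lambda\times\Lambda$. Let $M=\max_{i,j}\langle h_i,h_j\rangle$.

If $M=0$, the nonzero $h_l$ are positive multiples of one another. We then take $i=j$ with $\alpha_i$ largest.

If $M>0$, take $i,j$ attaining it, and put $h=h_i+h_j$. Then $\langle h,h\rangle\ge2M\ge\langle h,h_l\rangle$. For $q=2h-h_l$,

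$$\langle q,q\rangle=4\langle h,h\rangle-4\langle h,h_l\rangle+\langle h_l,h_l\rangle\ge0,\qquad \langle q,h\rangle>0.$$

The first inequality gives $q\in\Lambda\cup-\Lambda$, and the second excludes $-\Lambda$. Thus $2(y_i+y_j)-y_l\ge0$ on $E$. □

Now let $X$ be the unit simplex, with $n\ge4$, and put $m=n-1$. We hide an optimal point behind $P$ permutations $r_1,\dots,r_P$ of $\{1,\dots,m\}$, used at decreasing scales. Define

$$w_k=(4n)^{P-k+1},\qquad c_i^k=\frac1n\,2^{-\sum_{l<k}w_lr_l(i)}.$$

The hidden point is $x_i^*=c_i^{P+1}$ for $i\le m$, with $x_n^*=1-\sum_{i\le m}x_i^*>0$.

The permutations are fixed one rank at a time. In state $(k,r)$, the permutations $r_1,\dots,r_{k-1}$ are complete, and ranks $1,\dots,r-1$ of $r_k$ have been assigned. Let $S$ be the set of indices still unranked in $r_k$. We keep a nonempty set $C\subset S$ of candidates for rank $r$, with $C=S$ when the state is entered. The initial state is $(1,1)$, and $(k,m)$ is followed by $(k+1,1)$.

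**Procedure 3.1** (reply to the ellipsoid $E_t$).

1. Apply Lemma 3.1 on $E_t$ to the functions $y_l(x)=2^{w_k(r+1/2)}x_l/c_l^k$, $l\in S$, obtaining $i$ and $j$.
2. If $C\subset\{i,j\}$, assign rank $r$ to an element of $C$, enter the next state, and go to 1.
3. Otherwise remove $i$ and $j$ from $C$, and return the affine function
$$g_t=\tfrac12+2m(y_i+y_j)-\sum_{l\in S}y_l.$$

After the last reply, we give the current rank to an element of $C$ and complete the permutations arbitrarily. Put

$$N=\lceil P(n-2)(n-3)/4\rceil,\qquad B=2^{3nw_1}.$$

**Lemma 3.2.** *Procedure 3.1 replies to any $N$ ellipsoids before its states are exhausted. Each reply satisfies*

$$g_t\ge\tfrac12\ \text{on }E_t,\qquad g_t(x^*)\le0,\qquad g_t\le B/4\ \text{on }X.$$

**Proof.** A state is left only when $|C|\le2$, and a reply removes at most two candidates. Hence a completed state has produced at least $(|S|-2)/2$ replies. A completed permutation has produced at least $(m-1)(m-2)/4$ replies. This proves the first assertion.

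The bound on $E_t$ follows from Lemma 3.1. To evaluate $g_t$ at $x^*$, note that $m\sum_{l>k}w_l\le w_k/2$. The index that eventually receives rank $r$ therefore has $y_l(x^*)\ge1$. The indices $i$ and $j$ receive larger ranks, so

$$y_i(x^*),\ y_j(x^*)\le2^{-w_k/2}\le2^{-2n}\le\frac1{8m}.$$

Thus $g_t(x^*)\le\frac12+\frac12-1=0$.

Finally, $\sum_l w_l\le2w_1$ gives $0\le y_l\le n2^{2nw_1}$ on $X$. Hence $g_t\le\frac12+4n^22^{2nw_1}\le B/4$. □

**Theorem 3.1.** *Let $n\ge4$ and $L\ge(4n)^5$. Every deterministic interior ellipsoid method that solves all instances satisfying A1 and A2 uses at least*

$$\frac{(n-2)(n-3)}{28}\cdot\frac{\log L}{\log(4n)}$$

*ellipsoids in the worst case. This holds even if $X$ is the unit simplex, $f$ is piecewise linear with $0\le f\le1$ on $X$, and $f^*=0$ is known.*

**Proof.** Let $P$ be the largest integer with $(4n)^{2P+3}\le L$. Then $P\ge1$ and $\log L/\log(4n)<2P+5\le7P$. It suffices to show that $N$ ellipsoids are needed.

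Suppose the method uses fewer. Answer $E_t$ with the restriction of

$$f_t=\max\{0,B^{-1}g_1,\dots,B^{-t}g_t\}.$$

Treat the returned point as one more ellipsoid $E_T$, so that $T\le N$, and set $f=f_T$.

By Lemma 3.2, on $E_t$ we have $B^{-t}g_t\ge B^{-t}/2$, while $B^{-t'}g_{t'}\le B^{-t}/4$ for $t'>t$. Hence $f=f_t$ on $E_t$, and all the answers are correct for $f$. Moreover $0\le f\le\frac14$ on $X$ and $f(x^*)=0$. Assumption A2 holds with $x^0=e/n$.

The returned point has value at least $1/(2B^N)$. Since $N\le Pn^2$,

$$\log(2B^N)\le3n^3P(4n)^P+1<(4n)^{2P+3}\le L.$$

The value therefore exceeds $2^{-L}$, a contradiction. □

## 4. The shifted sub-optimization problem

We now turn to the subproblem EC. Let $\mu$ be the largest integer power of $4$ not exceeding $2^{-L}/(2n)$, and put

$$K=2^{16}n^3,\qquad R=2L+\lceil\log n\rceil+3.$$

Let $x^c$ minimize $f(x)-\mu\sum_i\ln x_i$ over $X$. It exists and is positive, because $X$ is compact, $f$ is closed and $x^0>0$. Write $x^c=\sqrt\mu\,d^c$ and $s^c=\sqrt\mu/d^c$. Our aim is to locate the scaling $d^c$ within a factor polynomial in $n$.

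**Lemma 4.1.** *$(x^c,s^c)$ is a pair, and $\|\log d^c\|_\infty\le R$.*

**Proof.** The barrier is differentiable at $x^c$, so optimality gives $s^c=\mu/x^c\in\partial F(x^c)$. By A2,

$$(s^c)^{\mathrm T}x^0\le f(x^0)-f(x^c)+n\mu\le2.$$

Hence $\mu2^{-L-1}\le x_i^c\le1$. The bound follows from $2^{-L}/(8n)\le\mu\le1$. □

Given a trial scaling $d>0$, we shift both orthants outward in proportion to it. For a pair $(x,s)$ and $\rho>0$, define

$$u=x+\rho d,\qquad v=s+\rho/d,\qquad \Omega=\rho\,e^{\mathrm T}(u/d+vd).$$

Expanding the product gives

$$x^{\mathrm T}s=u^{\mathrm T}v-\Omega+n\rho^2. \tag{4.1}$$

Suppose that $u,v>0$, and let $\nu>0$. A *centering step* replaces $(x,s)$ by the pair $(x+\Delta x,s+\Delta s)$ satisfying

$$v\,\Delta x+u\,\Delta s=\nu e-uv. \tag{4.2}$$

This relation has the form (1.1) with $w=v/u$, so it costs one solution of EC. The following estimate is the usual one for Newton's method [9]. It needs only monotonicity, because $f$ is not linearized.

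**Lemma 4.2.** *If $u,v>0$ and $\|uv-\nu e\|\le\nu/4$, then*

$$|\Delta x|\le u/3,\qquad|\Delta s|\le v/3,\qquad\|(u+\Delta x)(v+\Delta s)-\nu e\|\le\nu/24.$$

**Proof.** Let $p=\Delta x\sqrt{v/u}$ and $q=\Delta s\sqrt{u/v}$. By (1.2), $p^{\mathrm T}q\ge0$. By (4.2) and $uv\ge\frac34\nu e$,

$$\|p\|^2+\|q\|^2\le\|p+q\|^2=\left\|\frac{\nu e-uv}{\sqrt{uv}}\right\|^2\le\frac\nu{12}.$$

Thus $|\Delta x_i|/u_i=|p_i|/\sqrt{u_iv_i}\le\frac13$, and likewise for $\Delta s$. The new residual is $pq$, whose norm is at most $(\|p\|^2+\|q\|^2)/2$. □

The next procedure finds the size of shift appropriate to $d$ and returns a new scaling. The quantities $u$, $v$ and $\Omega$ always refer to the current pair and the current $\rho$.

**Procedure 4.1** (input $d>0$).

1. Solve EC to find the pair with $x/d+sd=0$, and set $\xi=x/d$. Set $\rho=\max\{5\|\xi\|_1,\sqrt\mu/K\}$ and $\nu=\rho^2$.
2. While $\nu<K^2\rho^2$, replace $\nu$ by $\min\{K^2\rho^2,(1+\frac1{6n})\nu\}$ and take a centering step.
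3. While $\Omega\le3n\nu$ and $\nu>\mu$, replace $\rho$ by $(1-\frac1{40n})\rho$, set $\nu=K^2\rho^2$, and take a centering step.
4. Return the pair $(x,s)$ and the scaling $g=u/(K\rho)$.

**Lemma 4.3.** *For every $d>0$, Procedure 4.1 solves $O(n\log n)$ subproblems EC. On termination, $\nu=K^2\rho^2$ and*

$$u=\sqrt\nu\,g>0,\qquad v\ge\tfrac{23}{24}\sqrt\nu/g,\qquad \nu\ge0.95\mu,\qquad\Omega\le5n\nu,\qquad x^{\mathrm T}s\le2n\mu. \tag{4.3}$$

**Proof.** We show that $u,v>0$ and $\|uv-\nu e\|\le\nu/24$ hold after Step 1 and after every centering step.

*Step 1.* Here $u/d=\rho e+\xi$ and $vd=\rho e-\xi$. Both are at least $0.8\rho e$, and $\|uv-\nu e\|=\|\xi^2\|\le\nu/25$.

*Step 2.* An increase of $\nu$ leaves a residual of at most $(\frac1{24}+\frac16)\nu<\nu/4$, so Lemma 4.2 applies. There are $O(n\log K)$ increases.

Let $u^0,v^0$ be the vectors of Step 1. The shift has not changed, so $(u-u^0)^{\mathrm T}(v-v^0)\ge0$. At the end of Step 2,

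$$0.8\,\Omega\le u^{\mathrm T}v^0+v^{\mathrm T}u^0\le u^{\mathrm T}v+(u^0)^{\mathrm T}v^0\le(\tfrac{25}{24}+K^{-2})n\nu.$$

Hence $\Omega<2n\nu$ at that time, and $\nu\ge\mu$.

*Step 3.* Write $\sigma=1/(40n)$. At the start of an iteration, $\rho v_id_i\le\Omega\le3n\nu$. Therefore

$$u_i/d_i=\frac{u_iv_i}{v_id_i}\ge\frac{\rho}{4n}>\sigma\rho,$$

and similarly $v_id_i>\sigma\rho$. Reducing the shift thus keeps $u$ and $v$ positive. Their product becomes

$$uv-\sigma\rho(u/d+vd)+\sigma^2\rho^2e.$$

The new target is $\nu'=(1-\sigma)^2\nu\ge0.95\nu$. The distance of this product from $\nu'e$ is at most

$$\frac\nu{24}+\sigma\Omega+\sqrt n\,\sigma^2\rho^2+2\sqrt n\,\sigma\nu\le\Big(\frac1{24}+6n\sigma\Big)\nu<\frac{\nu'}4.$$

Lemma 4.2 applies again. It also shows that the new $\Omega$ is at most $\frac43\cdot3n\nu\le5n\nu'$.

*Length of Step 3.* If the initial shift $\rho_0$ equals $\sqrt\mu/K$, there are no iterations. Otherwise $\rho_0=5\|\xi\|_1$. At the start of an iteration, put

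$$\tau=\|x/d\|+\|sd\|\le\Omega/\rho+2n\rho\le5nK^2\rho.$$

Monotonicity with the pair of Step 1 gives $(x/d-\xi)^{\mathrm T}(sd+\xi)\ge0$. Hence $\|\xi\|^2\le\tau^2/4+\tau\|\xi\|$, and so $\|\xi\|\le2\tau$. It follows that $\rho_0\le50n^2K^2\rho$. Since each iteration multiplies $\rho$ by $1-\sigma$, there are $O(n\log n)$ iterations.

*Termination.* The first four assertions of (4.3) follow from the above. By (4.1), $x^{\mathrm T}s\le2n\nu-\Omega$. Either $\Omega>3n\nu$ or $\nu\le\mu$, and in both cases $x^{\mathrm T}s\le2n\mu$. □

The work in Procedure 4.1 is thus independent of $d$ and $L$. To describe its output, let

$$\Psi(d)=e^{\mathrm T}(d/d^c+d^c/d).$$

The next lemma says that $d\mapsto g$ is nearly nonexpansive on a logarithmic scale, and that it moves distant scalings toward $d^c$.

**Lemma 4.4.** *Let $g$ and $g'$ be the scalings returned for $d$ and $d'$. Then*

$$\|\log g-\log g'\|_\infty\le\|\log d-\log d'\|_\infty+\log(16n), \tag{4.4}$$

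$$\Psi(g)\le4n+2\Psi(d)/K. \tag{4.5}$$

**Proof.** Primes refer to the run on $d'$. Substitute $x=u-\rho d$, $s=v-\rho/d$ and their primed versions into the left side of (1.2). Dropping the positive terms containing $\rho\rho'$ gives

$$u^{\mathrm T}v'+u'^{\mathrm T}v\le x^{\mathrm T}s+x'^{\mathrm T}s'+\rho'e^{\mathrm T}(u/d'+vd')+\rho\,e^{\mathrm T}(u'/d+v'd).$$

Let $\Delta=2^{\|\log d-\log d'\|_\infty}$. By (4.3), the first two terms on the right sum to at most $4n\mu\le5n\sqrt{\nu\nu'}$. The third is at most

$$\Delta\rho'\Omega/\rho\le5n\Delta K^2\rho\rho'=5n\Delta\sqrt{\nu\nu'},$$

and the fourth has the same bound. The left side is at least $\frac{23}{24}\sqrt{\nu\nu'}\,e^{\mathrm T}(g/g'+g'/g)$. Hence

$$e^{\mathrm T}(g/g'+g'/g)\le\tfrac{24}{23}\cdot15n\Delta\le16n\Delta,$$

which proves (4.4).

Next apply (1.2) to $(x,s)$ and $(x^c,s^c)$. This gives

$$\tfrac{23}{24}\sqrt{\nu\mu}\,\Psi(g)\le u^{\mathrm T}s^c+v^{\mathrm T}x^c\le3n\mu+\rho\sqrt\mu\,\Psi(d).$$

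Dividing by $\sqrt{\nu\mu}$, and using $\nu\ge0.95\mu$ and $\rho=\sqrt\nu/K$, proves (4.5). □

## 5. Relation to max-norm contractions

Inequality (4.5) guarantees only $O(\log n)$ digits of progress for each application of Procedure 4.1. Inequality (4.4) lets us search for a fixed point instead. We use the following result.

**Contraction theorem** (OpenAI [13]; see Fearnley [5, Theorem 4.1]). *Let $H:[0,1]^n\to[0,1]^n$ be a max-norm contraction with rational factor $\lambda<1$, accessed by evaluation, and let $\eta>0$ be rational. A deterministic polynomial-time algorithm finds $\theta$ with $\|H(\theta)-\theta\|_\infty\le\eta$. The number of evaluations is polynomial in $n$ and the encoding lengths of $\lambda$ and $\eta$.*

We need this theorem only for maps built from minima, maxima and rational affine functions. The next lemma extends it to maps with an additive error. Let $Q=[-R,R]^n$ and $Q_Z=Q\cap Z^n$.

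**Lemma 5.1.** *Let $\Gamma:Q_Z\to Q_Z$ satisfy $\|\Gamma(y)-\Gamma(y')\|_\infty\le\|y-y'\|_\infty+c$ for all $y,y'$. A point $y\in Q_Z$ with $\|\Gamma(y)-y\|_\infty\le c+4$ can be found with a number of evaluations of $\Gamma$, and of other operations, polynomial in $n$ and $\log R$.*

**Proof.** We construct a nonexpansive map while the contraction algorithm runs. Maintain nonexpansive maps $\ell,h:Q\to Q$ with $\ell\le h$ and

$$\ell(\theta)\le\Gamma(\lfloor\theta\rfloor)+(c+2)e,\qquad h(\theta)\ge\Gamma(\lfloor\theta\rfloor)-(c+2)e\quad\text{for all }\theta\in Q. \tag{5.1}$$

Initially $\ell=-Re$ and $h=Re$.

When $\bar\theta$ is queried, put $y=\lfloor\bar\theta\rfloor$ and $\delta(\theta)=\max\{0,\|\theta-y\|_\infty-1\}$. Replace $\ell$ and $h$ simultaneously by the componentwise medians

$$\ell^+=\operatorname{med}\{\ell,\ \Gamma(y)-\delta e,\ h\},\qquad h^+=\operatorname{med}\{\ell,\ \Gamma(y)+\delta e,\ h\}.$$

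These maps are nonexpansive, and $\ell\le\ell^+\le h^+\le h$. They satisfy (5.1), because

$$\|\Gamma(y)-\Gamma(\lfloor\theta\rfloor)\|_\infty\le\delta(\theta)+c+2.$$

They agree at $\bar\theta$, so later updates do not change their value there. We answer the query with $\lambda\ell^+(\bar\theta)$, where $\lambda=1-1/(2R)$.

At every moment, all past answers are values of the current contraction $\lambda\ell$. After $t$ queries, $\ell$ is computed by a circuit of $O(nt)$ additions, subtractions, minima and maxima, with integer constants of magnitude at most $R$. The contraction algorithm, rescaled to $Q$, therefore stops within its polynomial bound.

Run it with tolerance $\frac12$, and process its output $\theta$ as one more query. The run is also a run on the final map $\lambda\ell$, so $\|\lambda\ell(\theta)-\theta\|_\infty\le\frac12$. Hence $\|\ell(\theta)-\theta\|_\infty\le1$. Since $\ell(\theta)=h(\theta)$, (5.1) gives the assertion for $y=\lfloor\theta\rfloor$. □

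For $y\in Q_Z$, run Procedure 4.1 with $d=2^y$. Let $\Gamma(y)$ be $\lfloor\log g\rfloor$, with each coordinate clipped to $[-R,R]$. By (4.4), this map satisfies the hypothesis of Lemma 5.1 with $c=\log(32n)$.

Powers of two are computed by repeated squaring, and clipped logarithms by bisection. One evaluation of $\Gamma$ thus costs $O(n\log n)$ subproblems and a number of operations polynomial in $n$ and $\log R$.

**Algorithm 5.1.**

1. Use Lemma 5.1 to find $y\in Q_Z$ with $\|\Gamma(y)-y\|_\infty\le\log(512n)$.
2. Run Procedure 4.1 with $d=2^y$, and return its pair $(x,s)$.

**Theorem 5.1.** *Under A1 and A2, Algorithm 5.1 solves CP. The number of subproblems EC and the number of other arithmetic operations are polynomial in $n$ and $\log L$. The returned pair satisfies*

$$x>0,\qquad s>0,\qquad xs\ge\frac{\mu}{10}e,\qquad x^{\mathrm T}s\le2n\mu\le2^{-L}.$$

**Proof.** The operation count follows from Lemmas 4.3 and 5.1.

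Let $D=2^{\|y-\log d^c\|_\infty}$, so that $\Psi(d)\le2nD$. By Lemma 4.1, $\log d^c\in Q$, so clipping does not increase the distance to it. Hence

$$\|\Gamma(y)-\log d^c\|_\infty\le\log\Psi(g)+1.$$

Together with Step 1 and (4.5), this gives

$$D\le1024n\,\Psi(g)\le2^{12}n^2(1+D/K).$$

Since $2^{12}n^2/K\le\frac12$, we obtain $D\le2^{13}n^2$. Then (4.5) gives $\Psi(g)\le5n$. Therefore

$$\max\{d_i/g_i,\ g_i/d_i\}\le5nD\le\tfrac58K\quad\text{for all }i.$$

By (4.3), the shifts are now smaller than the shifted variables:

$$\frac{\rho d_i}{u_i}=\frac{d_i}{Kg_i}\le\frac58,\qquad\frac{\rho}{d_iv_i}\le\frac{24}{23}\cdot\frac{g_i}{Kd_i}\le\frac{15}{23}.$$

Thus $x\ge\frac38u>0$ and $s\ge\frac8{23}v>0$. It follows that $x_is_i\ge\nu/8\ge\mu/10$. The bound on $x^{\mathrm T}s$ is in (4.3), and (1.3) shows that CP is solved. □

**Remark 5.1.** The construction uses only (1.1), (1.2) and the conclusion of Lemma 4.1. It therefore applies to the complementarity problem of any maximal monotone operator whose graph contains such a point $(x^c,s^c)$. Diagonally scaled resolvents then take the place of EC.

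The returned pair also identifies an optimal active set, without strict complementarity.

**Corollary 5.1.** *Assume A1 and A2, and let $f$ be strictly convex on its domain. Let $(x^*,s^*)\ge0$ be a pair with $(x^*)^{\mathrm T}s^*=0$ whose nonzero components are all at least $\gamma>0$. If $2^{-L}<\gamma^2/(20n)$, then the exact optimal solution $x^*$ is found by Algorithm 5.1 followed by one minimization of $f$ subject to linear equations only.*

**Proof.** By (1.2), $x^{\mathrm T}s^*+s^{\mathrm T}x^*\le2n\mu$. If $x_i^*>0$, then $s_i\le2n\mu/\gamma$, and so $x_i\ge\gamma/(20n)$. Since $\mu<\gamma^2/(40n^2)$, this gives $x_i>s_i$. In the same way, $s_i^*>0$ gives $s_i>x_i$.

Let $I=\{i:x_i\le s_i\}$. Then $x^*$ vanishes on $I$, and $s^*$ vanishes outside $I$. By the subgradient inequality, $x^*$ minimizes $f$ subject to $Ax=b$ and $x_I=0$. By strict convexity it is the only minimizer. □

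## 6. Conclusion

Under A1 and A2, the cost of linear inequalities in a convex program depends only on the logarithm of the number of digits required. The $O(nL)$ inscribed ellipsoids of Ye and Tse can be replaced by $O(n^2\log(nL))$. For deterministic methods and $L\ge(4n)^5$, this is optimal up to a factor $O(\log n)$. With the equality-constrained subproblem EC, the whole reduction takes a number of operations polynomial in $n$ and $\log L$.

These are complexity results for exactly solved subproblems. The polynomial in Theorem 5.1 inherits the degree of the contraction algorithm, and we make no claim of practical efficiency.

Three questions remain open here: whether the factor $\log n$ between Theorems 2.1 and 3.1 can be closed, whether inscribed ellipsoids alone allow a number of operations polynomial in $n$ and $\log L$, and whether the dependence on $\log L$ can be removed altogether for equality-constrained subproblems.
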